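# Prior-free Welfare for Budgeted Agents Beyond Clinching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prior-free welfare maximization for agents with a common public budget, measured against the envy-free benchmark of Devanur, Ha, and Hartline (2013). The known welfare guarantees for this benchmark come from the clinching auction and are confined to position environments. We ask what can be guaranteed under an arbitrary symmetric, convex, downward-closed constraint on the probabilities of service, and we determine the answer to within five percent. There is an incentive compatible $19/9\approx2.11$-approximation in every such environment, and in some such environment there is no $2.017$-approximation. The factor 2 stays out of reach even if the auction may charge any fixed multiple of the budget. For position environments, our construction gives an ascending, envy-free $\sqrt2$-approximation. This improves on the $e/(e-1)\approx1.582$ bound of Ha (2026), and no ascending auction guarantees $1.317$. Throughout, auctions are individually rational and charge deterministic, non-negative payments.

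## 1 Introduction

Without budgets, welfare maximization needs neither a prior nor any structure in the feasibility constraint, because the Vickrey-Clarke-Groves mechanism is always optimal. Budgets limit how much an agent can reveal about her value by paying for service. No incentive compatible mechanism then guarantees a constant fraction of the first-best welfare, and prior-free analysis needs a different benchmark.

Devanur, Ha, and Hartline (2013) proposed the best envy-free outcome that respects a common budget, and distinguished two kinds of symmetric environments. In *ordinal* environments, also called position environments, the greedy algorithm is optimal. In *cardinal* environments the feasible set is any symmetric, convex, downward-closed set. Their revenue guarantee covers both kinds. Their welfare guarantee, a factor of 2 for the clinching auction, covers only the first. Clinching does not extend to general cardinal environments, and neither does Pareto optimality (Goel et al., 2012).

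We ask whether the welfare guarantee survives where the clinching auction does not. The answer is that it almost does: the best factor is strictly greater than 2 and at most $19/9$.

The difficulty is that any agent might have an enormous value, and her budget keeps her from proving it. The auction must offer each agent, at an affordable price, a good share of the most service that any envy-free outcome would give her as the top agent. It must also be able to honor all of these offers together.

We construct the offers as follows. At each price $z$, take the envy-free outcome whose top allocation and payment an agent of value $z$ likes best, and offer a fraction of that allocation. The fraction depends only on the utility this agent would get. Different prices select different outcomes, so feasibility is not automatic. Our main technical result is that a single lottery over envy-free outcomes covers all the offers. We call the resulting allocation rule the *floor*.

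**Summary of Results.** All results are for a common public budget and the envy-free welfare benchmark, in the model of Section 2.

- In every symmetric cardinal environment there is a $19/9$-approximation (Theorem 5.1). To our knowledge, no constant was known.
- In some symmetric cardinal environment there is no $2.017$-approximation. Relaxing the auction's budget by any fixed factor does not bring the worst-case ratio down to 2 (Theorem 5.2).
- In every position environment there is an ascending, envy-free $\sqrt2$-approximation. Its guarantee holds for the total service of the top $j$ agents, for all $j$ at once (Theorem 4.1).
- Already for a single item, no auction guarantees $1.108$ and no ascending auction guarantees $1.317$. Averaging the clinching auction over a fixed distribution of budgets cannot beat $3/2$ (Theorem 4.2).

We do not determine the exact optimal constant for either kind of environment.

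**Related Work.** The envy-free benchmark is due to Hartline and Yan (2011), and its budgeted version to Devanur et al. (2013). The clinching auction of Ausubel (2004) was adapted to budgets by Dobzinski et al. (2008) and to polymatroids by Goel et al. (2012). Feng and Hartline (2018) compare it with the Bayesian optimal auction, which is a different benchmark.

The closest work is Ha (2026). By averaging the clinching auction over virtual budgets, it obtains an envy-free $e/(e-1)$-approximation in position environments. The form of our guarantee for the top $j$ agents comes from that paper. It asks whether other distributions of virtual budgets do better, and what the optimal factor is. Our auction has a better worst-case factor than every such distribution, and we place the optimum between $1.108$ and $\sqrt2$.

Both of our auctions combine the floor with a market-clearing rule. For a single item, that rule is the uniform price auction of Dobzinski and Paes Leme (2014), who analyzed it for liquid welfare. In cardinal environments we obtain it from the quasi-linear form of the Eisenberg and Gale (1959) program (see Chen et al., 2007). Covering different parts of a benchmark with different auctions is a familiar technique for revenue (e.g., Chen et al., 2015).

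**Organization.** Section 2 describes the model and Section 3 constructs the floor. Sections 4 and 5 give upper and lower bounds for ordinal and cardinal environments. Appendix A verifies the numerical constants.

## 2 Preliminaries

**Incentives.** There are $n$ agents with values $v_i\ge0$ and a common public budget, which we scale to 1. A mechanism is a measurable map from profiles $\mathbf v$ to service probabilities $x_i(\mathbf v)$ and deterministic payments $p_i(\mathbf v)\ge0$. Agent $i$ has utility $v_ix_i-p_i$ provided that $p_i\le1$.

We require mechanisms to be dominant-strategy incentive compatible (IC), individually rational (IR), and budget respecting (BR). By Myerson (1981), this means that $x_i(z,\mathbf v_{-i})$ is non-decreasing in $z$ and
$$p_i(\mathbf v)=v_ix_i(\mathbf v)-\int_0^{v_i}x_i(z,\mathbf v_{-i})\,dz\le1 .$$
We specify only allocation rules, and always charge these payments. A mechanism is *ascending* if an agent's allocation is unaffected by changes to the values strictly above hers, as long as they stay strictly above hers.

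**Feasibility.** A *symmetric cardinal environment*, or simply an environment, is a non-empty set $\mathcal X\subseteq[0,1]^n$ of feasible allocations that is closed, convex, downward closed, and invariant under permutations. A *position environment* is the special case given by weights $1\ge w_1\ge\dots\ge w_n\ge0$, in which any $j$ agents may receive at most $W_j=w_1+\dots+w_j$ in total.

**Envy-free Benchmark.** Index the agents so that $v_1\ge\dots\ge v_n$, with ties broken by a fixed priority, and put $v_{n+1}=0$. An allocation $\mathbf y$ is *sorted* if $y_1\ge\dots\ge y_n$. Its *height* is $y_1$, and we put $y_{n+1}=0$.

A sorted allocation is a sum of *steps*. Step $k$ gives $y_k-y_{k+1}$ to each of the top $k$ agents, and its *price* is $v_{k+1}$. Sorted allocations are the ones that admit envy-free payments, and the least such payment of the top agent is
$$P(\mathbf y)=\sum_{k=1}^n v_{k+1}(y_k-y_{k+1})$$
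(Hartline and Yan, 2011). Let $\mathcal E(\mathbf v)$ be the set of sorted $\mathbf y\in\mathcal X$ with $P(\mathbf y)\le1$. This set is compact, convex, and closed under deleting steps. The benchmark of Devanur et al. (2013) is
$$\mathrm{EFO}(\mathbf v)=\max_{\mathbf y\in\mathcal E(\mathbf v)}\sum_i v_iy_i .$$
A mechanism is a *$\beta$-approximation* if its welfare is at least $\mathrm{EFO}(\mathbf v)/\beta$ on every profile.

## 3 The Envy-free Floor

Let $Y$ be the largest height in $\mathcal E(\mathbf v)$. Note that $\mathcal E(\mathbf v)$ does not depend on the highest value. A superscript $i$ denotes a quantity computed on the profile where agent $i$ is raised to the top. Thus $Y^i$ depends only on $\mathbf v_{-i}$.

We start with a necessary condition. It adapts the folklore argument recorded by Dobzinski and Paes Leme (2014, Lemma 2.2).

**Lemma 3.1.** *If an IC, IR $\beta$-approximation never charges more than $b$, then for all $i$, $\mathbf v_{-i}$, and $H>0$,*
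$$\int_0^H x_i(z,\mathbf v_{-i})\,dz\ \ge\ HY^i/\beta-b .$$

*Proof.* For large $v_i$ the benchmark is at least $v_iY^i$, and the other agents contribute bounded welfare. Hence $\lim_{v_i\to\infty}x_i(\mathbf v)\ge Y^i/\beta$. For $v_i\ge H$, the payment is at least $Hx_i(\mathbf v)-\int_0^Hx_i(z,\mathbf v_{-i})\,dz$. Let $v_i\to\infty$. ∎

We now build a feasible rule that satisfies an inequality of this form.

**Definition 3.1.** The *envy-free utility* at $z\ge0$ is
$$U(z)=\max_{\mathbf y\in\mathcal E(\mathbf v)}\big(zy_1-P(\mathbf y)\big),$$
and $h(z)$ is the least height of a maximizer.

**Lemma 3.2.** *The function $h$ is non-decreasing, $U(z)=\int_0^zh$, and $zY-1\le U(z)\le zh(z)$. Moreover, $U(z)$ and $h(z)$ depend only on the values strictly below $z$.*

*Proof.* $U$ is convex and Lipschitz with $U(0)=0$, and $h(z)$ is a subgradient at $z$. The two bounds follow from $0\le P\le1$.

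The objective equals $\sum_k(z-v_{k+1})(y_k-y_{k+1})$. Deleting the steps of price at least $z$ neither lowers the objective nor raises the height. So only steps of price below $z$ matter. ∎

**Definition 3.2 (Floor).** A *schedule with limit $c$* is a continuous non-decreasing function $\xi:[0,\infty)\to[0,c]$ with $\xi(0)=0$ and finite *loss* $\Lambda=\int_0^\infty(c-\xi(u))\,du$. Its *floor* is
$$\ell(z)=\xi(U(z))\,h(z).$$

The floor is non-decreasing, and $\int_0^z\ell=\int_0^{U(z)}\xi\ge cU(z)-\Lambda$. Therefore
$$\ell(z)\le cY\qquad\text{and}\qquad\int_0^z\ell\ \ge\ czY-(c+\Lambda).\tag{1}$$
By Lemma 3.2, whatever agent $i$ bids, $\ell$ agrees with the fixed function $\ell^i$ at all points up to her bid.

**Theorem 3.1.** *There are schedules with*

*(a) $c=1/\sqrt2$ and $\Lambda\le1-c$, and*

*(b) $c=9/10$ and $\Lambda\le1$,*

*whose floors satisfy $(\ell(v_1),\dots,\ell(v_n))\in\mathcal X$ for every environment and every profile.*

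We will dominate the floor by the cheapest envy-free allocation of a random height $\rho Y$. Here $\rho\in[0,1]$ is a random variable with mean $c$. For $r\in(0,1)$, write
$$M(r)=\Pr[\rho>r],\qquad A(r)=\mathbf E\big[\rho\,\mathbf 1\{\rho\le r\}\big],\qquad Q(r)=\frac{\mathbf E[(\rho-r)^+]}{1-r}.$$
Then $A+rM+(1-r)Q=c$. Call a pair $(u,s)$ with $u>0$ *admissible* if, for all $r\in(0,1)$,
$$s\le\frac cr-\frac{Q(r)}u\qquad\text{and}\qquad s\le\frac1r\Big(A(r)+\frac{u}{1+u}M(r)\Big).\tag{2}$$
The next lemma does not involve the environment. It is proved in Appendix A.

**Lemma 3.3.** *For each of (a) and (b), there are a schedule $\xi$ with those parameters and a random variable $\rho\in[0,1]$ of mean $c$ such that $(u,\xi(u))$ is admissible whenever $\xi(u)>0$.*

*Proof of Theorem 3.1.* For $\eta\in[0,Y]$, let $\pi(\eta)\in[0,1]$ be the least value of $P$ among allocations of height $\eta$ in $\mathcal E(\mathbf v)$. The function $\pi$ is convex, and $h(z)$ is the least maximizer of $z\eta-\pi(\eta)$. So this concave function of $\eta$ is strictly increasing on $[0,h(z)]$.

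Let $\mathbf y$ attain $\pi(\eta)$. Its steps $k<i$ have total size $\eta-y_i$ and prices at least $v_i$. Deleting them shows that
$$0\le\pi(y_i)\le\pi(\eta)-v_i(\eta-y_i).$$
This has two consequences. First, $y_i\ge\eta-\pi(\eta)/v_i$ when $v_i>0$. Second, $v_iy_i-\pi(y_i)\ge v_i\eta-\pi(\eta)$, which forces $y_i=\eta$ when $\eta\le h(v_i)$.

Define $q_i(\eta)=0$ if $v_i=0$, and otherwise
$$q_i(\eta)=\begin{cases}\eta&\text{if }\eta\le h(v_i),\\ (\eta-\pi(\eta)/v_i)^+&\text{if }\eta>h(v_i).\end{cases}$$
Downward closure gives $\mathbf q(\eta)\in\mathcal X$, and convexity gives $\mathbf E[\mathbf q(\rho Y)]\in\mathcal X$. It remains to show that $\mathbf E[q_i(\rho Y)]\ge\ell(v_i)$.

Put $z=v_i$ and $u=U(z)$. We may assume $\xi(u)>0$, so that $u$, $z$, $h(z)$, and $Y$ are positive. Let $r=h(z)/Y$ and $t=zY$. If $r=1$, the expectation is $cY\ge\ell(z)$.

Suppose $r<1$. The concave function $\eta-\pi(\eta)/z$ equals $u/z$ at $\eta=rY$ and is at least $Y-1/z$ at $\eta=Y$. So for $\rho>r$,
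$$\frac{q_i(\rho Y)}Y\ \ge\ \frac{1-\rho}{1-r}\cdot\frac ut+\frac{\rho-r}{1-r}\Big(1-\frac1t\Big).$$
For $\rho\le r$ the left side equals $\rho$. Taking expectations, with $A$, $M$, and $Q$ evaluated at $r$,
$$\frac{\mathbf E[q_i(\rho Y)]}Y\ \ge\ A+Q+\frac{(M-Q)u-Q}{t}.$$

Lemma 3.2 gives $u/r\le t\le1+u$. The right side is monotone in $t$, and its values at these two endpoints are
$$c-\frac{rQ}u\qquad\text{and}\qquad A+\frac u{1+u}M .$$
By (2), both are at least $r\xi(u)$. Hence $\mathbf E[q_i(\rho Y)]\ge\xi(u)\,rY=\ell(z)$. ∎

## 4 Welfare approximation for ordinal environments

### 4.1 Clinching above the floor

Use schedule (a), so that $c=1/\sqrt2$. An agent who follows the floor up to price $z$, and spends the rest of her budget at that price, obtains service
$$a(z)=\frac1z\Big(1+\int_0^z\ell\Big).$$
We set $a(0)=\infty$ and $0\cdot\infty=0$. By (1),
$$\ell(z')\le cY\le a(z)\quad\text{for all }z,z'.\tag{3}$$
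On $(0,\infty)$ the function $a$ is continuous, and it is non-increasing because $a'=(\ell-a)/z$ almost everywhere. Like $\ell(z)$, the number $a(z)$ depends only on the values strictly below $z$.

**Definition 4.1 (Floor Clinching Auction).** Set $R_n=W_n$. For $k=n,\dots,1$, *round $k$* proceeds as follows.

1. If $R_k\ge k\,a(v_k)$, split $R_k$ equally among agents $1,\dots,k$ and stop.
2. Otherwise, set $R_{k-1}=\min\{R_k-\ell(v_k),\ W_{k-1},\ (k-1)a(v_k)\}$ and give agent $k$ the amount $x_k=R_k-R_{k-1}$.

Thus a departing agent receives the larger of her floor and the supply that the remaining agents cannot absorb.

**Theorem 4.1.** *In every position environment with a common budget, the floor clinching auction is feasible, IC, IR, BR, ascending, and envy free. For every $\mathbf y\in\mathcal E(\mathbf v)$ and every $j$,*
$$\sum_{i\le j}x_i\ \ge\ \frac1{\sqrt2}\sum_{i\le j}y_i .$$
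*In particular, it is a $\sqrt2$-approximation.*

*Proof.* Let $\kappa$ be the round that stops, with $\kappa=0$ if none does. In every round reached, $R_k\le W_k$ and $R_k\le k\,a(v_{k+1})$. By (3), every agent receives at least her floor.

If the third term attains the minimum in a round $k\ge2$, then round $k-1$ stops. So for $k>\kappa$, only the first two terms have been used to compute $R_k$, and
$$R_k=\min_{m\ge k}\Big(W_m-\sum_{k<i\le m}\ell(v_i)\Big).\tag{4}$$
For such $k$, both $W_{k-1}$ and $(k-1)a(v_k)$ are at least $(k-1)R_k/k$. Therefore
$$x_k=\max\{\ell(v_k),\,R_k-W_{k-1},\,R_k-(k-1)a(v_k)\}\le\max\{\ell(v_k),R_k/k\}\le a(v_k).\tag{5}$$

*Feasibility.* We first show that $\mathbf x$ is sorted. Let $k>\kappa$ with $k\ge2$. If $x_k=\ell(v_k)$, then $x_{k-1}\ge\ell(v_{k-1})\ge x_k$. Otherwise $x_k\le R_k/k$, and there are two cases.

- If round $k-1$ stops, then $x_{k-1}=(R_k-x_k)/(k-1)\ge x_k$.
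- If it does not, then $R_{k-1}=W_{k-1}$, and so $x_k\le w_k\le w_{k-1}\le x_{k-1}$.

If $\kappa=0$, then (4) and Theorem 3.1 give $R_1\ge\ell(v_1)$, so $R_0=0$. In all cases, then, the top $j\ge\kappa$ agents receive exactly $R_j\le W_j$. The top $j<\kappa$ agents receive $jR_\kappa/\kappa\le W_j$.

*Incentives.* An agent's allocation is determined by her rank, her bid, and the bids ranked below hers. So the auction is ascending.

Let agent $i$ raise her bid $z$ while keeping rank $k$. The earlier rounds are unaffected, and if one of them stops, her allocation is constant. Otherwise she receives the first maximum in (5), which is non-decreasing in $z$, until $a^i(z)\le R_k/k$. From then on she receives $R_k/k$. By (3) and (5), this switch cannot lower her allocation.

Her rank changes only at a tie. There the higher rank is weakly better, because $\mathbf x$ is sorted and depends only on the sorted profile. The rule is therefore monotone.

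*Budget.* If agent $i$ is not in the final split, then by (5) she pays at most $v_ia(v_i)-\int_0^{v_i}\ell=1$.

If she is, her share $\sigma=R_\kappa/\kappa$ lies between $a(v_\kappa)$ and $a(v_{\kappa+1})$. Choose a positive $p\in[v_{\kappa+1},v_\kappa]$ with $a(p)=\sigma$. With any bid above $p$, she leaves the earlier rounds unchanged and round $\kappa$ still stops, so she still gets $\sigma$. She therefore pays at most $p\sigma-\int_0^p\ell=1$.

*Envy.* Let $i<j$, and let $u_i,u_j$ be the utilities of these agents. For almost all $z<v_j$ we have $x_i(z,\mathbf v_{-i})=x_j(z,\mathbf v_{-j})$, because the rank and the lower bids are the same. For $v_j<z<v_i$ we have $x_j\le x_i(z,\mathbf v_{-i})\le x_i$, because the auction is ascending, sorted, and monotone. Integrating gives
$$(v_i-v_j)x_j\le u_i-u_j\le(v_i-v_j)x_i,$$
which says that neither agent envies the other.

*Welfare.* For $j\le\kappa$, each of the top $j$ agents receives at least $a(v_\kappa)\ge cY\ge cy_1$.

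For $j>\kappa$, replace the top $j$ coordinates of $\mathbf y$ by their average $\bar y$. The result is feasible and sorted. Its payment $P$ is no larger than before and does not involve $v_1,\dots,v_j$. So if we raise these $j$ values to a large number $z$, the new profile has largest height at least $\bar y$.

On the new profile, (1) and monotonicity show that the floor at $z$ is at least $c\bar y-1/z$. The floors of agents $i>j$ are unchanged. Theorem 3.1 now gives
$$j(c\bar y-1/z)+\sum_{j<i\le m}\ell(v_i)\le W_m\quad\text{for all }m\ge j .$$
Letting $z\to\infty$ and using (4), we get $\sum_{i\le j}x_i=R_j\ge cj\bar y$.

Finally, multiply the $j$th inequality by $v_j-v_{j+1}\ge0$ and sum over $j$ to obtain the welfare bound. ∎

### 4.2 Lower bounds

**Theorem 4.2.** *Consider a single item and a common budget of 1.*

*(a) With two agents, no mechanism is a $1.108$-approximation.*

*(b) With sufficiently many agents, no ascending mechanism is a $1.317$-approximation.*

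*(c) Fix a distribution of budgets $\alpha\ge0$ with mean at most 1. The average of the clinching auctions with budget $\alpha$ has worst-case approximation factor at least $3/2$.*

*Proof.* Suppose that the mechanism is a $\beta$-approximation, and write $\gamma=1/\beta$.

(a) Against a rival of value $t$, the largest envy-free height is $T(t)=\min\{1,\frac12+\frac1{2t}\}$. For $H\ge1$ we have $\int_0^HT=(H+1+\ln H)/2$. Apply Lemma 3.1 to each agent and integrate over the rival's value:
$$\iint_{[0,H]^2}(x_1+x_2)\ \ge\ \gamma H(H+1+\ln H)-2bH.\tag{6}$$
Here $b=1$, and the left side is at most $H^2$. Taking $H=9$ gives $\beta\ge(10+\ln9)/11>1.108$.

(b) Let $g_i(z)$ be the allocation of agent $i$ when she bids $z$ and all others bid more. Let $G=\sum_ig_i$. If all others bid $p=2n/3$, then $Y^i\ge1/p+(1-1/p)/n$. Apply Lemma 3.1 with $H=p$ and average over $i$:
$$\int_0^{2/3}G(nt)\,dt\ \ge\ \gamma\Big(\frac53-\frac1n\Big)-1 .$$

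Next fix $z\le p$ and put $k=\lfloor z\rfloor+1$. Give the $k$ agents with the smallest $g_i(z)$ a common value tending to infinity, and give the others value $k$. The benchmark can split the item among the first group, so in the limit they receive at least $\gamma$ in total. By monotonicity, every other agent receives at least $g_i(z)$. Hence $(1-k/n)G(z)\le1-\gamma$, and so
$$G(nt)\le\frac{1-\gamma}{1-t-1/n}.$$
As $n\to\infty$, the two bounds give $(1-\gamma)\ln3\ge5\gamma/3-1$. That is, $\beta\ge(5/3+\ln3)/(1+\ln3)>1.317$.

(c) If all $n$ values are at least $N$, nothing is clinched at a price below $\min\{N,(n-1)\alpha\}$. So no agent obtains more than $\max\{\alpha/N,1/(n-1)\}$. We use two families of profiles, in which some values tend to infinity and the rest equal $N$.

- Take $n=N^2$ with $N$ high agents. The benchmark gives them the whole item. As $N\to\infty$ we get $\gamma\le\mathbf E[\min\{\alpha,1\}]$.
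- Take $n=N$ with one high agent. The benchmark gives her $(2-1/N)/N$. As $N\to\infty$ we get $2\gamma\le\mathbf E[\max\{\alpha,1\}]$.

Adding the two inequalities gives $3\gamma\le1+\mathbf E[\alpha]\le2$. ∎

## 5 Welfare approximation for cardinal environments

In a cardinal environment, most of the welfare may come from many low-valued agents, and the floor need not serve them. We serve them with a market allocation.

### 5.1 The market allocation and the floor

Use schedule (b), so that $c=9/10$, and put $D=1+1/c=19/9$. Define the concave, continuously differentiable function
$$F(s)=\begin{cases}s&\text{if }s\le D,\\ D+D\ln(s/D)&\text{if }s\ge D.\end{cases}$$

**Definition 5.1.** The *market allocation* $\mathbf m(\mathbf v)$ is the maximizer of $\sum_iF(v_im_i)$ over $\mathcal X$ that has the least Euclidean norm.

Let $\lambda_i=v_iF'(v_im_i)=\min\{v_i,D/m_i\}$. The first-order condition is
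$$\sum_i\lambda_i(m_i-y_i)\ge0\quad\text{for all }\mathbf y\in\mathcal X.\tag{7}$$

**Lemma 5.1.** *The market allocation is monotone, and its payments are at most $D$.*

*Proof.* Let $\mathbf m$ and $\mathbf m'$ be chosen when agent $i$ bids $z<z'$. The function $\Delta(t)=F(z't)-F(zt)$ is non-decreasing, since its derivative is $\min\{z',D/t\}-\min\{z,D/t\}$. Adding the two optimality inequalities gives $\Delta(m_i')\ge\Delta(m_i)$.

If $m'_i<m_i$, then equality holds, and both allocations are optimal for both bids. The tie-breaking rule then gives $\mathbf m=\mathbf m'$, a contradiction.

If $v_im_i\le D$, the payment bound is immediate. Otherwise, lower the bid to any $z\in(D/m_i,v_i)$. The gradient of the objective at $\mathbf m$ is unchanged, so $\mathbf m$ remains optimal. The $i$th term is strictly concave near $m_i$, so every optimum has the same $i$th coordinate. The agent's allocation is therefore constant on $(D/m_i,v_i]$, and she pays at most $(D/m_i)\,m_i=D$. ∎

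Write $f=\ell/c$. Applying (1) with agent $i$ raised to the top gives
$$f^i(z)\le Y^i\qquad\text{and}\qquad zf^i(z)\ge\int_0^zf^i\ge zY^i-D.\tag{8}$$

Adding $f$ and $\mathbf m$ would add their payments. We instead cap the sum, so that only the larger of the two payment bounds matters.

**Definition 5.2 (Floor Market Auction).** Serve agent $i$ with probability
$$x_i=\frac1D\min\big\{f(v_i)+m_i,\ \max\{Y^i,m_i\}\big\}.$$

**Theorem 5.1.** *In every symmetric cardinal environment with a common budget, the floor market auction is feasible, IC, IR, BR, and a $19/9$-approximation.*

*Proof.* We have $x_i\le\frac{10}{19}\ell(v_i)+\frac9{19}m_i$, so feasibility follows from Theorem 3.1. The rule is monotone, because $f^i$ and $m_i$ are non-decreasing in $v_i$ and $Y^i$ does not depend on $v_i$.

Since $f^i\le Y^i$, at every bid
$$\max\{f^i,m_i\}\le Dx_i\le\max\{Y^i,m_i\}.$$
By (8) and Lemma 5.1,
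$$Dp_i\le\max\Big\{v_iY^i-\int_0^{v_i}f^i,\ \ v_im_i-\int_0^{v_i}m_i(z,\mathbf v_{-i})\,dz\Big\}\le D .$$
So the budget is respected.

Now let $\mathbf y\in\mathcal E(\mathbf v)$. Deleting its steps $k<i$ leaves an allocation of height $y_i$, whose prices do not change when $i$ is raised to the top. Hence $y_i\le Y^i$. We claim that
$$v_i(Dx_i-y_i)\ge\lambda_i(m_i-y_i)\quad\text{for every }i.\tag{9}$$

- If $v_im_i<D$, then $\lambda_i=v_i$, and (9) follows from $Dx_i\ge m_i$.
- If $v_im_i\ge D$, then (8) gives $f(v_i)+m_i\ge Y^i$. So $Dx_i=\max\{Y^i,m_i\}\ge\max\{y_i,m_i\}$. The left side of (9) is then at least $v_i(m_i-y_i)^+$, which suffices because $0\le\lambda_i\le v_i$.

Summing (9) and applying (7) gives $D\sum_iv_ix_i\ge\sum_iv_iy_i$. ∎

### 5.2 The factor 2 is not attainable

In the environment below, a crowd of low-valued agents uses up a $1/\beta$ share of the supply. The instance of Theorem 4.2(a) must then be served from what is left.

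**Theorem 5.2.** *There is a symmetric cardinal environment in which no IC, IR, BR mechanism is a $2.017$-approximation. For every $b\ge1$, there is one in which no IC, IR mechanism with payments in $[0,b]$ is a $2$-approximation to the benchmark with budget 1.*

*Proof.* Take $n=L^3$ agents, and draw a uniformly random set $S$ of $L^2$ of them. Having seen $S$, the designer may serve any single agent or any subset of $S$. Let $\mathcal X$ be the set of achievable vectors of service probabilities. This is a downward-closed permutation environment in the sense of Hartline and Yan (2011). It contains every single-item allocation, as well as the uniform allocation $(1/L,\dots,1/L)$.

Fix $H\ge1$, $b$, and $\gamma=1/\beta$, and suppose that a $\beta$-approximation exists for arbitrarily large $L$. Give two distinguished agents, labeled 1 and 2, values in $[0,H]$. Give everyone else value $1/L$. The uniform allocation is free, so the benchmark is at least $L-2/L^2$.

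Implement the mechanism's allocation as a lottery, and let $\mu$ be the probability that the set served is contained in $S$. The welfare is at most $2H+(1+\mu L^2)/L$, so $\mu\ge\gamma-O(1/L)$. Each distinguished agent lies in $S$ with probability $1/L$. Thus, uniformly on $[0,H]^2$,
$$x_1+x_2\le1-\mu+2/L\le1-\gamma+O(1/L).\tag{10}$$

If the other distinguished agent has value $t$, then $Y^i\ge T(t)/(1+1/L)$ for $i=1,2$. For $t\le1$, serve agent $i$ alone. For $t>1$, scale the allocation $(T(t),1-T(t),0,\dots,0)$ by $1/(1+1/L)$.

Therefore (6) holds up to an error of $O(1/L)$. Combining it with (10) and letting $L\to\infty$ gives
$$(1-\gamma)H\ge\gamma(H+1+\ln H)-2b,$$
that is,
$$\beta\ \ge\ 2+\frac{1+\ln H-4b}{H+2b}.$$
For $b=1$ and $H=56$, the right side exceeds $2.017$. For any $b$, it exceeds 2 at $H=e^{4b}$. ∎

## References

Ausubel, L. (2004). An efficient ascending-bid auction for multiple objects. *American Economic Review*, 94(5).

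Chen, L., Ye, Y., and Zhang, J. (2007). A note on equilibrium pricing as convex optimization. In *WINE*.

Chen, N., Gravin, N., and Lu, P. (2015). Competitive analysis via benchmark decomposition. In *EC*.

Devanur, N., Ha, B., and Hartline, J. (2013). Prior-free auctions for budgeted agents. In *EC*. arXiv:1212.5766.

Dobzinski, S., Lavi, R., and Nisan, N. (2008). Multi-unit auctions with budget limits. In *FOCS*.

Dobzinski, S. and Paes Leme, R. (2014). Efficiency guarantees in auctions with budgets. In *ICALP*. arXiv:1304.7048.

Eisenberg, E. and Gale, D. (1959). Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 30(1).

Feng, Y. and Hartline, J. (2018). An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). In *FOCS*. arXiv:1804.01977.

Goel, G., Mirrokni, V., and Paes Leme, R. (2012). Polyhedral clinching auctions and the AdWords polytope. In *STOC*.

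Ha, B. (2026). Hyperbolic budget clinching. arXiv:2612.39433.

Hartline, J. and Yan, Q. (2011). Envy, truth, and profit. In *EC*.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1).

## A Missing Proofs

*Proof of Lemma 3.3.* Put $d=2(1-c)/c$, $K=c/(2d)$, and $r_0=1/(1+d)$. Let $\rho$ be supported on $[r_0,1]$ with
$$M(r)=K(r^{-2}-1).$$
This defines a distribution, because $M(r_0)=Kd(2+d)=1$. For $r\ge r_0$, integration gives $\mathbf E[(\rho-r)^+]=K(1-r)^2/r$. The mean is therefore $r_0+\frac c2(1-r_0)=c$.

For $r\ge r_0$, write $\tau=1/r-1\in[0,d]$. Then
$$Q=K\tau,\qquad M=K\tau(2+\tau),\qquad A=c-2K\tau .$$
For $r\le r_0$ we have $Q=(c-r)/(1-r)$, $M=1$, and $A=0$.

*The first bound in (2).* For $r\le r_0$, the Cauchy–Schwarz inequality gives
$$\frac cr-\frac Qu=\frac cr+\frac{1-c}{u(1-r)}-\frac1u\ \ge\ \Gamma_1(u):=c+2\sqrt{\frac{c(1-c)}u}-\frac cu .$$
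For $r\ge r_0$, the bound is affine in $\tau$ and equals $c$ at $\tau=0$. So for all $r$ it is at least $\min\{c,\Gamma_1(u)\}$.

*The second bound in (2).* Let $\theta=u/(1+u)$. For $r\le r_0$ the bound is $\theta/r$, which is smallest at $r_0$. For $r\ge r_0$ it equals $c+K\tau\psi(\tau)$, where
$$\psi(\tau)=2(\theta+d-1)+(3\theta-2)\tau+\theta\tau^2 .$$
If $\theta(3+2d)\le2$, then $\psi(\tau)\ge\psi(d)$ on $[0,d]$. If $\theta\ge2/3$, then $\psi(\tau)\ge\psi(0)$. In these two cases the bound is at least $\min\{c,\Gamma_2(u)\}$, where
$$\Gamma_2(u)=\begin{cases}c+Kd\,\psi(d)=\theta(1+d)&\text{if }\theta(3+2d)\le2,\\ c+Kd\,\psi(0)=c(\theta+d)&\text{if }\theta\ge2/3.\end{cases}$$

*The schedules.* Let $\xi$ interpolate linearly between the points in the relevant table below. It is 0 before the first point and $c$ after the last. The entries for $\Gamma_1$ and $\Gamma_2$ are rounded down.

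For $c=1/\sqrt2$ we have $d=2\sqrt2-2$, and every column falls in the first case of $\Gamma_2$.

| $u$ | 0.30 | 0.35 | 0.40 | 0.47 | 0.55 | 0.64 |
|---|---|---|---|---|---|---|
| $\xi(u)$ | 0 | 0.225 | 0.378 | 0.530 | 0.648 | $c$ |
| $\Gamma_1(u)$ | 0.0118 | 0.2252 | 0.3784 | 0.5302 | 0.6487 | 0.7399 |
| $\Gamma_2(u)$ | 0.4219 | 0.4740 | 0.5224 | 0.5845 | 0.6487 | 0.7135 |

For $c=9/10$ we have $d=2/9$. The first four columns fall in the first case, and the last two in the second.

| $u$ | 0.52 | 0.75 | 1 | 1.3 | 2 | 3.5 |
|---|---|---|---|---|---|---|
| $\xi(u)$ | 0 | 0.39 | 0.6 | 0.69 | 0.8 | 0.9 |
| $\Gamma_1(u)$ | 0.0012 | 0.3928 | 0.6 | 0.7339 | 0.8742 | 0.9635 |
| $\Gamma_2(u)$ | 0.4181 | 0.5238 | 0.6111 | 0.6908 | 0.8 | 0.9 |

Every listed point has $\xi\le\min\{c,\Gamma_1,\Gamma_2\}$ and is therefore admissible. For each fixed $r$, both bounds in (2) are concave and non-decreasing in $u$. So admissibility extends to the segments between the listed points and to the ray after the last one.

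Finally, we compute the losses by summing trapezoids. For the first schedule,
$$\Lambda=0.595\,c-0.12876<0.2920<1-c .$$
For the second,
$$\Lambda=0.468+0.16215+0.10125+0.0765+0.1085+0.075=0.9914<1 .\qquad∎$$
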